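# The Exact Range of Root-$n$ Asymptotics for a Spatial Autoregressive Neural Network Model on the Queen Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Andrews derived a root-$n$ normal limit for the maximum likelihood estimator in a spatial autoregression with a neural network component. They use row-standardized queen weights, assume $|\rho|<1$, and discard the boundary of the lattice as negligible. We determine how far the range of $\rho$ can be enlarged on square lattices, for i.i.d. regressors, an identified network and a smooth error density. The infinite lattice suggests the interval $(-2,1)$, but the largest interval is $(3-2\sqrt6,\,1)$. The obstruction is a family of eigenvectors confined to the four sides. They change the limit law exactly when $\rho$ comes within $O(n^{-1/3})$ of the lower endpoint. Within $O(n^{-1})$ of it, the rate is $n$ and the limit is an explicit non-normal law. Lower bounds show that these rates are optimal, and that no estimator ignoring a boundary strip of logarithmic depth can beat root-$n$. The limit laws concern the global maximizer for strongly log-concave errors, including the normal, and a local maximizer otherwise, including Student $t$ errors.

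## 1 Introduction

In a lattice of $n$ cells only about $4\sqrt n$ lie on the boundary, so limit theory for spatial models is usually carried out in the interior. Boundary cells are known to bias some approximate likelihoods (Guyon [4]), and Yao and Brockwell [14] give a scheme for removing them. Wang and Andrews [13] adopt that scheme for their PSAR-ANN model, a spatial autoregression with a logistic neural network in the mean and possibly non-Gaussian errors. Their Theorem 2 gives a root-$n$ normal limit when $|\rho|<1$.

For queen contiguity this restriction is not the natural one. Following Ord [9], the likelihood is usually maximized over $(1/\tau_{\min},1)$, where $\tau_{\min}$ is the smallest eigenvalue of the weight matrix. On the infinite queen lattice the bottom of the spectrum is $-1/2$, which suggests that the theory should extend to $(-2,1)$. Eigenvalues of finite row-standardized lattice matrices have been studied through approximations, notably by Griffith [3]. We know of no earlier exact determination of the limit of $\tau_{\min}$ for queen weights.

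Lee [6] developed the asymptotic theory of the linear model when $(I-\rho W)^{-1}$ is uniformly bounded. Lee and Yu [7] allow $\rho$ to approach $1$, and Baran and Pap [1] treat unit roots in a unilateral lattice model. Hillier and Martellosio [5, 8] study the exact law of the estimator and the behavior of likelihoods at the ends of the parameter interval. The singularity studied here differs from those in [1, 7] because it is absent from the infinite lattice and is created by the boundary alone.

Our purpose is to locate this singularity and describe estimation near it. Put $\rho_*=3-2\sqrt6\approx-1.899$, and let the true coefficient be $\rho_*+\eta_n$ with $\eta_n\ge0$. Under the assumptions of Section 3 we obtain the following regimes.

| Distance to $\rho_*$ | Optimal rate for $\rho$ | Limit law |
|---|---|---|
| $\eta_n\gg n^{-1/3}$ | $n^{1/2}$ | normal, infinite-lattice variance |
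| $n^{-1}\ll\eta_n\lesssim n^{-1/3}$ | $n^{1/4}\eta_n^{-3/4}$ | normal, smaller variance |
| $n\eta_n\to\eta<\infty$ | $n$ | not normal |

The last two rows parallel the mildly and nearly integrated autoregressions of Phillips and Magdalinos [11] and Phillips [10]. The main difficulty is at the corners, where two sides interact and could push an eigenvalue lower still. We exclude this by a Birman–Schwinger reduction to the boundary and an explicit Schur test.

Our regressors are independent, which is narrower than the stationary ergodic design of [13]. We do not treat Laplace errors, sequences $\rho_n\to1$, or estimation below $\rho_*$.

Sections 2 and 3 give the model and its likelihood. Section 4 determines the admissible range of $\rho$. Section 5 proves the rates, limit laws and lower bounds, and Section 6 records some numerical values.

## 2 Model Specification

Consider an $N\times N$ lattice with $n=N^2$ cells. Let $A$ be its queen adjacency matrix, $D$ the diagonal matrix of degrees, and $W=D^{-1}A$. The model is

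$$Y=\rho WY+\mathbf g_\vartheta+\varepsilon,\qquad (\mathbf g_\vartheta)_s=g_\vartheta(x_s)=x_s^\top\beta+\sum_{i=1}^h\lambda_iF(x_s^\top\gamma_i).$$

Here $F$ is logistic, $h\ge0$ is fixed, $\vartheta$ collects $\beta,\lambda,\gamma$, and $\theta=(\rho,\vartheta)$.

Let $T$ be the $N\times N$ tridiagonal matrix of ones, and let $E=e_1e_1^\top+e_Ne_N^\top$. Then

$$A=T\otimes T-I,\qquad 8I-D=3(E\otimes I+I\otimes E)-E\otimes E. \tag{1}$$

The eigenvectors and eigenvalues of $T$ are

$$\phi_k(i)=\sqrt{2/(N+1)}\,\sin(i\omega_k),\qquad t_k=1+2\cos\omega_k,\qquad \omega_k=k\pi/(N+1).$$

Hence $W^\circ=A/8$ has spectrum in $[-1/2,1]$. It differs from $W$ only in the boundary rows. The matrix $W$ is similar to a symmetric matrix through $D^{1/2}$, and $3I\preceq D\preceq8I$.

To see where $\rho_*$ comes from, apply $W$ on the half-plane $i\ge1$ to the array $z^{i-1}(-1)^j$. The first row is multiplied by $-(2+z)/5$ and all other rows by $-(2+z+z^{-1})/8$. These factors agree when $3z^2+6z=5$. We fix

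$$z=\frac{2\sqrt6-3}{3},\qquad \rho_*=-3z,\qquad a=\frac{19\sqrt6-36}{8},\qquad \chi=\frac{6+\sqrt6}{8}.$$

The common factor is then $1/\rho_*$, which is less than $-1/2$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The positive constants $c$ and $C$ do not depend on $n$.

## 3 Likelihood Function

The log-likelihood is

$$\mathcal L_n(\theta)=\ln\det(I-\rho W)+\sum_s\ln f\big(y_s-\rho(WY)_s-g_\vartheta(x_s)\big),$$

for $\rho\in(1/\tau_{\min},1)$ and $\vartheta\in\Theta$.

**Assumption 1.** The true parameter is $\theta_n=(\rho_n,\vartheta_0)$, where $\rho_*\le\rho_n\le\bar\rho<1$ and $\vartheta_0$ is interior to the compact set $\Theta$.

**Assumption 2.** The $x_s$ are i.i.d., have all moments, and are independent of the errors. For $\vartheta\ne\vartheta_0$ in $\Theta$, $\mathbb E(g_\vartheta(x_s)-g_{\vartheta_0}(x_s))^2>0$. With $\dot g_s=\partial_\vartheta g_{\vartheta_0}(x_s)$, the matrix $\Sigma=\mathbb E\dot g_s\dot g_s^\top$ is nonsingular.

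**Assumption 3.** The errors are i.i.d. with known density $f>0$, mean $0$ and variance $1$. The function $\psi=-f'/f$ has a bounded Lipschitz derivative, and $\mathbb E\varepsilon_s^2\psi(\varepsilon_s)^2<\infty$.

Assumption 3 covers the normal law and every rescaled $t(\nu)$ law with $\nu>2$. Write $\psi_s=\psi(\varepsilon_s)$, $\psi'_s=\psi'(\varepsilon_s)$ and $\mathcal I=\mathbb E\psi_s^2$. Integration by parts gives

$$\mathbb E\psi_s=0,\qquad \mathbb E\psi_s\varepsilon_s=1,\qquad \mathbb E\,\psi_s'(k+m\varepsilon_s)^2=\operatorname{Var}\{\psi_s(k+m\varepsilon_s)\}-m^2 \tag{2}$$

for constants $k$ and $m$. In particular $\mathbb E\psi_s'=\mathcal I\ge1$. Put

$$\bar g=\mathbb Eg_{\vartheta_0}(x_s),\qquad \xi_s=g_{\vartheta_0}(x_s)-\bar g+\varepsilon_s,\qquad \sigma^2=\operatorname{Var}\xi_s,\qquad \Xi=\chi\mathcal I\sigma^2>1.$$

Let $\tau=\{(1+2\cos\omega)(1+2\cos\omega')-1\}/8$, with $(\omega,\omega')$ uniform on $[0,\pi]^2$. Let $m_1$ and $m_2$ be the mean and variance of $\tau/(1-\rho\tau)$, and set $Z_s^0=\bar g/(1-\rho)+m_1\xi_s$. The information per cell of the infinite lattice is

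$$J(\rho)=\operatorname{Var}\begin{pmatrix}\psi_sZ_s^0\\ \psi_s\dot g_s\end{pmatrix}+(1+\mathcal I\sigma^2)\,m_2\,e_1e_1^\top .$$

It is continuous and positive definite on all of $(-2,1)$, so it shows nothing unusual at $\rho_*$.

From now on all quantities are evaluated at $\rho_n$ unless stated otherwise. Define

$$\eta_n=\rho_n-\rho_*,\qquad L=(\eta_n+1/n)^{-1/2},\qquad r_n^2=n+NL^3,$$

$$M=W(I-\rho_nW)^{-1},\qquad M^\circ=W^\circ(I-\rho_nW^\circ)^{-1},\qquad M^e=M-M^\circ.$$

Lemma 2 will show that $M$ exists for large $N$.

## 4 The Admissible Range

In this section $\eta_n\to0$. Put $\kappa=-1/\rho_n$ and $b=8\kappa-1$, and define

$$Q=A+\kappa D=\kappa D(I-\rho_nW),\qquad H=T\otimes T+bI.$$

At $\rho_*$ we have $3\kappa=1/z$ and $b=1+z+1/z>3.21$. Therefore $H\succeq cI$.

Let $\nu$ be the law of $1+2\cos\omega$ when $\omega$ has density $(2/\pi)\sin^2\omega$ on $[0,\pi]$. It is the spectral measure at $e_1$ of the half-line version of $T$. For $s,t\in[-1,3]$ set

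$$K(t,s)=\frac{3\kappa}{ts+b},\qquad S(t)=1-\int K(t,s)\,d\nu(s).$$

Write $P(y)=1+y+y^2$, and let $y=y(t)\in(-1,1)$ solve $tP(y)=-by$. Direct multiplication on the half-line gives

$$(tT+b)^{-1}e_1=\frac{P(y)}{b}\,(1,y,y^2,\dots)^\top. \tag{3}$$

Thus $S(t)=1-3\kappa P(y)/b$. The following inequality controls the corners.

**Lemma 1.** *At $\rho_n=\rho_*$, let $w(t)=1+(1+t)^{-1}+(b-t)^{-1}$. Then $Sw$ is bounded on $(-1,3]$, and on that interval*

$$\int\big|K(t,s)-\tfrac15\big|\,w(s)\,d\nu(s)\le S(t)w(t)-0.01 .$$

*Proof.* As $t$ increases from $-1$ to $3$, $y$ decreases from $z$ to a value above $-0.77$. Write $P=P(y)$ and $P_0=P(z)=bz$. Then

$$S=\frac{(z-y)(1+z+y)}{P_0},\qquad 1+t=\frac{(z-y)(z^{-1}-y)}{P},\qquad b-t=\frac{b(1+y)^2}{P}.$$

These formulas show that $Sw$ is bounded. We have $\int(1+s)^{-1}d\nu=1$, and (3) gives $\int(b-s)^{-1}d\nu=z$. Partial fractions now yield

$$\int w\,d\nu=2+z,\qquad \int K(t,s)w(s)\,d\nu(s)=\frac P{P_0}\Big(1+\frac1{1+y}+\frac1{z^{-1}-y}\Big).$$

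If $y\ge-0.3$, then $t<1.3$ and $K\ge1/5$, and we put $b_0=1/5$. Otherwise we use $K>1/8$ and put $b_0=1/20$. In both cases $|K-\frac15|\le K-b_0$. With $x=1/(1+y)$,

$$\frac{P_0}{P}\Big[Sw-\int(K-b_0)w\,d\nu\Big]=\Phi(y)+\Big\{\frac{(P_0-1)x^2-(b-1)x-1}{b}-2\Big\},$$

where

$$\Phi(y)=\frac{z+y}{z^{-1}-y}+\frac{P_0\{1+b_0(2+z)\}}{P}.$$

Numerically, $z=0.63299\ldots$, $b=3.21278\ldots$ and $P_0=2.03367\ldots$. Minimizing over $x$ shows that the term in braces exceeds $-2.7$. We bound $\Phi$ on three intervals.

- On $[-0.77,-0.3)$ we have $P\le0.823$, so $\Phi\ge-0.06+2.30/0.823>2.73$.
- On $[-0.3,0]$ we have $P\le1$, so $\Phi>3.1$.
- On $[0,z]$ we have $\Phi\ge(z+y)/(z^{-1}-y)+3.1/P$. This minorant is convex, because $(1/P)''=6y(1+y)/P^3$. At $y=1/2$ it exceeds $2.82$ and has slope in $(-0.13,0)$. Hence $\Phi>2.8$.

Since $P/P_0>1/3$, the inequality follows. ∎

Let $\mathbf z=(1,z,z^2,\dots)^\top$ and $D_0=\operatorname{diag}(5,8,8,\dots)$. The function $S$ is smooth in $(t,\rho)$. At $\rho_*$ it is positive except at $t=-1$, where it vanishes. Differentiating the resolvent at that point and using (3) gives

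$$\partial_\rho S=s_0:=\kappa^2z\,\mathbf z^\top D_0\mathbf z,\qquad \partial_tS=z\,\mathbf z^\top T\mathbf z=as_0 . \tag{4}$$

Here $\mathbf z^\top D_0\mathbf z=(5+3z^2)/(1-z^2)$ and $\mathbf z^\top T\mathbf z=(1+2z)/(1-z^2)$. Consequently $S(t)\asymp\eta_n+1+t$.

Define

$$\mu_j=\eta_n+a\pi^2j^2/n,\qquad p_j=\sqrt2\,\phi_j(1)=p_{N+1-j},\qquad 1\le j\le N.$$

Then $S(t_{N+1-j})\asymp\mu_j$ and $p_j^2\le C\mu_j/N$. Comparison with integrals gives

$$\sum_j\mu_j^{-1}\le CNL,\qquad \sum_j\mu_j^{-2}\asymp NL^3,\qquad \sum_j\frac{p_j^2}{\mu_j}\le C,\qquad \sum_j\frac{p_j^2}{\mu_j^2}\le CL. \tag{5}$$

We now reduce $Q$ to the boundary. Let $B:\mathbb R^n\to\mathbb R^{4N}$ list the values on the four sides, so that each corner is listed twice. On $\mathbb R^{4N}$, let $\Pi_d$ project onto the eight corner coordinates. Let $\Pi_o$ exchange the two copies of each corner and vanish on the other coordinates. Then $\Pi=(\Pi_d+\Pi_o)/2$ is an orthogonal projection, and $\Pi\succeq\Pi_o$.

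By (1), $Q=H-3\kappa B^\top(I+\Pi/5)^{-1}B$. Put

$$\Gamma=I+\Pi/5-3\kappa BH^{-1}B^\top.$$

If $\Gamma\succ0$, the Woodbury identity shows that $Q\succ0$ and

$$Q^{-1}=H^{-1}+3\kappa H^{-1}B^\top\Gamma^{-1}BH^{-1}. \tag{6}$$

On each pair of opposite sides we use the basis $(\phi_l,\pm\phi_l)/\sqrt2$. With $e^\pm=(e_1\pm e_N)/\sqrt2$, the map $B^\top$ sends these vectors to $e^\pm\otimes\phi_l$ for one pair and to $\phi_l\otimes e^\pm$ for the other. The two diagonal blocks of $I-3\kappa BH^{-1}B^\top$ then form a diagonal matrix $\mathbf S$, with entries

$$S_{l\pm}=1-3\kappa\,(e^\pm)^\top(t_lT+b)^{-1}e^\pm=S(t_l)+O(e^{-cN}).$$

The last equality holds because truncating (3) leaves an exponentially small residual.

**Lemma 2.** *For large $N$ we have $Q\succ0$ and $\|\Gamma^{-1}-\mathbf S^{-1}\|_F\le CL$.*

*Proof.* Write $\Gamma=\mathbf S-\mathcal C+\Pi/5$, where $\mathcal C$ couples perpendicular sides. The product $(e^\pm)^\top\phi_k$ equals $p_k$ when $(-1)^{k+1}=\pm1$, and is zero otherwise. Hence the nonzero entries of $\mathcal C-\Pi_o/5$ are

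$$p_kp_l\{K(t_l,t_k)-\tfrac15\},$$

and in each row $k$ runs over one parity class.

Over either class, $\sum_kp_k^2|K(t,t_k)-\frac15|w(t_k)$ is a Riemann sum for the integral in Lemma 1. It converges uniformly in $t$, because $w(1+2\cos\omega)\sin^2\omega$ is continuous and $\rho_n\to\rho_*$. By (4), $S_{l\pm}$ is at least $1-o(1)$ times the value of $S(t_l)$ at $\rho_*$, uniformly in $l$. Lemma 1 therefore gives

$$\sum_kp_k^2\big|K(t_l,t_k)-\tfrac15\big|\,w(t_k)\le(1-c)\,S_{l\pm}\,w(t_l).$$

The Schur test with weights $p_lw(t_l)$ yields $\mathcal C-\Pi_o/5\preceq(1-c)\mathbf S$. Since $\Pi\succeq\Pi_o$, we obtain $\Gamma\succeq c\,\mathbf S$, and so $Q\succ0$.

The entries of $R=\Gamma-\mathbf S$ are bounded by $Cp_kp_l$. Moreover

$$\Gamma^{-1}-\mathbf S^{-1}=-\mathbf S^{-1}R\,\mathbf S^{-1}+\mathbf S^{-1}R\,\Gamma^{-1}R\,\mathbf S^{-1}.$$

By (5), the first term has Frobenius norm $O(L)$. The second is positive semidefinite, with trace at most $C\|\mathbf S^{-1/2}R\,\mathbf S^{-1}\|_F^2=O(L)$. ∎

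Now truncate $\mathbf z$ and $D_0$ to size $N$. For the first side define

$$v_{1j}=\frac{\mathbf z}{|\mathbf z|}\otimes\phi_{N+1-j},\qquad \tilde v_{1j}=\frac{|\mathbf z|\,D_0\mathbf z}{\mathbf z^\top D_0\mathbf z}\otimes\phi_{N+1-j}.$$

Define $v_{ij}$ and $\tilde v_{ij}$ for the sides $i=2,3,4$ by reflection and transposition. These vectors have the following properties.

- $|v_{ij}|=v_{ij}^\top\tilde v_{ij}=1$, and $|\tilde v_{ij}|^2\to(25+39z^2)/(5+3z^2)^2=\chi$.
- On one side, vectors with different $j$ are orthogonal.
- Inner products between opposite sides are exponentially small.
- Inner products between perpendicular sides, with indices $j$ and $k$, are $O(p_jp_k)$. This follows from $|\phi_k(i)|\le i\phi_k(1)$.

**Lemma 3.** *The matrix $M^e+\sum_{i=1}^4\sum_{j=1}^N\mu_j^{-1}v_{ij}\tilde v_{ij}^\top$ has Frobenius norm $o(r_n)$.*

*Proof.* We have $M=\kappa I-\kappa^2Q^{-1}D$ and $M^\circ=\kappa I-8\kappa^2H^{-1}$. By (6),

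$$M^e=\kappa^2H^{-1}(8I-D)-3\kappa^3H^{-1}B^\top\Gamma^{-1}BH^{-1}D.$$

The first term has Frobenius norm $O(\sqrt N)$. Replacing $\Gamma^{-1}$ by $\mathbf S^{-1}$ costs $O(L)$, by Lemma 2. Both quantities are $o(r_n)$.

The first pair of sides contributes to $H^{-1}B^\top\mathbf S^{-1}BH^{-1}$ the matrix

$$\sum_{l,\pm}S_{l\pm}^{-1}\,y_{l\pm}y_{l\pm}^\top\otimes\phi_l\phi_l^\top,\qquad y_{l\pm}=(t_lT+b)^{-1}e^\pm.$$

Terms with different $l$ are orthogonal in the Frobenius inner product. Write $l=N+1-j$ and fix $k\ge2$. The terms with $j>kN/L$ have total squared norm at most $CNL^3/k^3$, and the same holds for the corresponding terms in the statement.

Uniformly over the remaining terms, $t_l\to-1$. Let $\mathbf z^r$ be the reversal of $\mathbf z$. Then (3) and (4) give

$$\big|y_{l\pm}-z(\mathbf z\pm\mathbf z^r)/\sqrt2\big|\to0,\qquad S_{l\pm}=(1+o(1))\,s_0\mu_j.$$

Also $3\kappa^3z^2/s_0\to1/\mathbf z^\top D_0\mathbf z$. Letting $n\to\infty$ and then $k\to\infty$, we see that, up to $o(r_n)$, the first side contributes to $M^e$ the matrix

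$$-\sum_j\mu_j^{-1}\Big(\frac{\mathbf z\mathbf z^\top}{\mathbf z^\top D_0\mathbf z}\otimes\phi_l\phi_l^\top\Big)D.$$

Finally, $D(\mathbf z\otimes\phi_l)$ differs from $D_0\mathbf z\otimes\phi_l$ by a vector of norm $O(p_j)$. By (5), this replacement has squared Frobenius cost $O(L)$. The other sides are treated in the same way. ∎

Suppose that $n\eta_n\to\eta<\infty$, and put $\alpha_j=\eta+a\pi^2j^2$. Then $r_n\asymp n$ and $\|M^\circ\|_F=O(N)$. Lemma 3 gives

$$\lim_{k\to\infty}\limsup_{n\to\infty}\Big\|\frac Mn+\sum_{i\le4,\,j\le k}\alpha_j^{-1}v_{ij}\tilde v_{ij}^\top\Big\|_F=0. \tag{7}$$

For fixed $j$, the vector $Dv_{ij}$ is asymptotically a constant multiple of $\tilde v_{ij}$. Conjugation by $D^{1/2}$ therefore makes $M$ symmetric and turns the matrices $v_{ij}\tilde v_{ij}^\top$ into asymptotically orthogonal rank-one projections. The Hoffman–Wielandt inequality then shows:

$$\text{the eigenvalues of }M/n\text{ converge in }\ell^2\text{ to the numbers }-1/\alpha_j,\text{ each repeated four times.} \tag{8}$$

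**Theorem 1.** *Let $\tau_1\le\tau_2\le\cdots$ be the eigenvalues of $W$.*

*(a) For each fixed $k$,*
$$1/\tau_k=3-2\sqrt6-a\pi^2\lceil k/4\rceil^2/n+o(1/n).$$

*(b) For fixed $\rho\in(\rho_*,1)$, the absolute row and column sums of $(I-\rho W)^{-1}$ are bounded uniformly in large $N$.*

*(c) For fixed $\rho\le\rho_*$, the distance from $1/\rho$ to the spectrum of $W$ tends to zero. Hence no such bound holds.*

*Proof.* (a) Take $\rho_n=\rho_*$. By Lemma 2 every $\tau_k$ exceeds $1/\rho_*$. The eigenvalues of $M$ are $\tau_k/(1-\rho_*\tau_k)$, in the same order, so (8) applies.

(b) The matrix $G=D^{1/2}(I-\rho W)D^{-1/2}$ is symmetric with spectrum in $[c,3]$. Thus

$$G^{-1}=\tfrac13\sum_{k\ge0}(I-G/3)^k. \tag{9}$$

The $k$th term has exponentially small norm and connects only cells within distance $k$. Hence the entries of $G^{-1}$ decay exponentially with distance.

(c) Put $\tau=1/\rho$. If $\tau\ge-1/2$, a plane wave is a bounded eigenfunction of the infinite lattice with eigenvalue $\tau$. If $1/\rho_*\le\tau<-1/2$, the equation $15\tau^2+3(1-t)\tau=t^2$ has a root $t=1+2\cos\omega$ in $[-1,0)$. With $y=t/(3\tau)\in(0,2/3)$, the array $y^{i-1}e^{\mathrm i\omega j}$ is an eigenfunction on the half-plane. In either case, multiplying by a slowly varying cutoff gives an approximate eigenvector of $W$. ∎

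## 5 Asymptotic Results

### 5.1 Preliminary

Assumptions 1–3 are in force throughout. By passing to subsequences, we may assume in proofs that $\rho_n$ converges and that $n\eta_n$ converges in $[0,\infty]$. Let $\tilde M$ be $M=(m_{st})$ with its diagonal set to zero, and let $\mathcal E_n=4\sum_j\mu_j^{-2}$. If $\eta_n\to0$ and $n\eta_n\to\infty$, then

$$\mathcal E_n\sim\frac{4N}\pi\int_0^\infty\frac{dx}{(\eta_n+ax^2)^2}=a^{-1/2}N\eta_n^{-3/2}.$$

If $\eta_n$ is bounded away from zero, both sides are $O(N)=o(r_n^2)$.

**Lemma 4.**

*(a) $\|M\|\le CL^2$ and $\|M\|_F\le Cr_n$.*

*(b) Both $\sum_s(m_{ss}-m_1)^2$ and $R_n^2:=\max_s\sum_t(m_{st}^2+m_{ts}^2)$ are $o(r_n^2)$.*

*(c) $\|\tilde M\|_F^2=nm_2+\chi\mathcal E_n+o(r_n^2)$ and $\operatorname{tr}\tilde M^2=nm_2+\mathcal E_n+o(r_n^2)$.*

*(d) $|\tilde M^\top\mathbf 1|\le Cr_n\sqrt N$.*

*Proof.* The bound on $\|M\|$ follows from Theorem 1(a). The matrix $M^\circ$ is symmetric with bounded norm. Approximating $\tau/(1-\rho_n\tau)$ uniformly on $[-1/2,1]$ by polynomials shows that

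$$\sum_s(m^\circ_{ss}-m_1)^2=o(n),\qquad \|M^\circ-m_1I\|_F^2=nm_2+o(n).$$

Next, $M^e=(I-\rho_nW)^{-1}(W-W^\circ)(I-\rho_nW^\circ)^{-1}$ has rank at most $4N$. If $\lim\eta_n>0$, it follows that $\|M^e\|_F^2=O(N)$, and (a)–(c) hold.

If $\eta_n\to0$, use Lemma 3 and (5). The sum over one side has squared row and column norms $O(L^3)$. The squares of its diagonal entries total $O(NL^2)$. Both are $o(r_n^2)$, which proves (b).

Cross terms between different sides contribute at most $C(\sum_jp_j^2/\mu_j)^2+o(1)=O(1)$. Therefore

$$\|M^e\|_F^2=\chi\mathcal E_n+o(r_n^2),\qquad \operatorname{tr}(M^e)^2=\mathcal E_n+o(r_n^2).$$

By the rank bound, the cross terms between $M^e$ and $M^\circ-m_1I$ are $O(\sqrt N\,r_n)$. This proves (a) and (c).

For (d), note that $M^\top D\mathbf 1=D\mathbf 1/(1-\rho_n)$ and $|\mathbf 1-D\mathbf 1/8|=O(\sqrt N)$, and apply (a). ∎

Let $Z=WY$. Since $M\mathbf 1=\mathbf 1/(1-\rho_n)$, Lemma 4(b) gives

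$$Z=Z^0+\tilde Z+Z^1,\qquad \tilde Z=\tilde M\xi,\qquad \mathbb E|Z^1|^2=o(r_n^2).$$

The scores at $\theta_n$ are $U_\vartheta=\sum_s\psi_s\dot g_s$ and

$$U_\rho=\sum_s\psi_sZ_s-\operatorname{tr}M=\sum_s(\psi_sZ_s^0-m_1)+\sum_{s\ne t}m_{st}\psi_s\xi_t+o_p(r_n). \tag{10}$$

**Lemma 5.** *For any square-integrable $h_s=h(x_s,\varepsilon_s)$,*

$$\mathbb E\Big(\sum_sh_s\tilde Z_s\Big)^2\le CNr_n^2\,\mathbb Eh_s^2. \tag{11}$$

*Moreover $\max_s|Z_s|=o_p(r_n)$ and $\sum_s(\psi_s'-\mathcal I)\tilde Z_s^2=o_p(r_n^2)$.*

*Proof.* The centered part of $h_s$ gives a bilinear form with variance at most $C\|M\|_F^2\,\mathbb Eh_s^2$. The mean of $h_s$ is handled by Lemma 4(d). This proves (11).

Replacing $\xi_s$ by a centered truncation changes $\tilde Z/r_n$ by a vector of arbitrarily small mean squared norm. We may therefore take $\xi_s$ bounded. Then $\sum_s\mathbb E\tilde Z_s^4\le CR_n^2\|M\|_F^2=o(r_n^4)$. Together with $\max_s|Z_s^0|=o_p(\sqrt n)$, this bounds the maximum.

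Put $k_s=\psi'_s-\mathcal I$ and $\tilde Z_s^{(t)}=\tilde Z_s-m_{st}\xi_t$. For $s\ne t$, independence and $\mathbb Ek_s=0$ give

$$\mathbb E\,k_sk_t\tilde Z_s^2\tilde Z_t^2=\mathbb E\,k_sk_t\big\{\tilde Z_s^2-(\tilde Z_s^{(t)})^2\big\}\big\{\tilde Z_t^2-(\tilde Z_t^{(s)})^2\big\}=O\big(|m_{st}m_{ts}|R_n^2\big).$$

Summing over $s$ and $t$ gives $\mathbb E(\sum_sk_s\tilde Z_s^2)^2=o(r_n^4)$. ∎

When $\eta_n>0$, define

$$V_n=nJ(\rho_n)+(1+\Xi)\,a^{-1/2}n^{1/2}\eta_n^{-3/2}\,e_1e_1^\top .$$

The second term is the information carried by the boundary. Let $\zeta_{ij},\zeta'_{ij}$, for $1\le i\le4$ and $j\ge1$, be independent standard normal variables.

**Lemma 6.** *(a) If $n\eta_n\to\infty$, then $|\tilde Z|^2=\sigma^2\|\tilde M\|_F^2+o_p(r_n^2)$ and $V_n^{-1/2}(U_\rho,U_\vartheta^\top)^\top\Rightarrow N(0,I)$.*

*(b) If $n\eta_n\to\eta<\infty$, then*

$$\Big(\frac{U_\rho}n,\ \frac{\mathcal I|\tilde Z|^2}{n^2}\Big)\Rightarrow\Big(-\sum_{i,j}\frac{\zeta_{ij}^2-1+\sqrt{\Xi-1}\,\zeta_{ij}\zeta'_{ij}}{\alpha_j},\ \ \Xi\sum_{i,j}\frac{\zeta_{ij}^2}{\alpha_j^2}\Big).$$

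*This holds jointly with $U_\vartheta/\sqrt n\Rightarrow N(0,\mathcal I\Sigma)$, and the two limits are independent.*

*Proof.* (a) Here $\|M\|^2/r_n^2\le CL/N\to0$. After truncation, $\operatorname{Var}|\tilde Z|^2\le C\|M\|^2\|M\|_F^2=o(r_n^4)$, which proves the first claim.

The bilinear sum in (10) is uncorrelated with the linear sums. Its variance is $\mathcal I\sigma^2\|\tilde M\|_F^2+\operatorname{tr}\tilde M^2$. By Lemma 4(c), the covariance of the scores is thus asymptotically $V_n$.

For normality we use Lindeberg replacement, as in Rotar' [12]. Up to $o_p(1)$, a linear combination of the normalized scores has the form

$$n^{-1/2}\sum_sh_s+k\,r_n^{-1}\sum_{s\ne t}m_{st}\psi_s\xi_t,$$

with $k$ constant and the $h_s$ centered and i.i.d. Truncate and center the triples $(h_s,\psi_s,\xi_s)$. Then replace them one at a time by Gaussian triples with the same covariance. The form is affine in each triple. For a smooth test function, the total error is therefore at most

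$$C\sum_s\Big\{n^{-1}+r_n^{-2}\sum_t(m_{st}^2+m_{ts}^2)\Big\}^{3/2},$$

which tends to zero by Lemma 4. The resulting Gaussian form has bounded variance, and its quadratic part has operator norm tending to zero. Diagonalization shows that it is asymptotically normal.

(b) For any matrix $R$, the form $\sum R_{st}\psi_s\xi_t$ has mean $\operatorname{tr}R$ and variance at most $C\|R\|_F^2$. Also $\mathbb E|R\xi|^2=\sigma^2\|R\|_F^2$ and $|\tilde Z-M\xi|=o_p(n)$. By (7), it suffices to find the joint limit of $U_\vartheta/\sqrt n$ and finitely many of the sums

$$\sum_s\tilde v_{ij}(s)\xi_s,\qquad \sum_sv_{ij}(s)\psi_s.$$

Their coefficients are $O(N^{-1/2})$, so the Lindeberg theorem applies. The two displayed sums have limiting variances $\chi\sigma^2$ and $\mathcal I$, and covariance $1$. They converge to

$$\sqrt\chi\,\sigma\,\zeta_{ij},\qquad (\zeta_{ij}+\sqrt{\Xi-1}\,\zeta'_{ij})/(\sqrt\chi\,\sigma),$$

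independently for different $(i,j)$. Their covariance with $U_\vartheta/\sqrt n$ vanishes, because their coefficients have absolute sum $O(\sqrt N)$. ∎

### 5.2 Consistency Results

Write $\delta=\rho-\rho_n$ and $\Delta=\vartheta-\vartheta_0$. On the admissible interval,

$$\mathcal D(\delta):=\ln\det(I-\delta M)+\delta\operatorname{tr}M\le0,$$

since $I-\delta M$ has positive eigenvalues. With $d=\delta Z+\mathbf g_\vartheta-\mathbf g_{\vartheta_0}$,

$$\mathcal L_n(\theta)-\mathcal L_n(\theta_n)=\mathcal D(\delta)-\delta\operatorname{tr}M+\sum_s\{\ln f(\varepsilon_s-d_s)-\ln f(\varepsilon_s)\}. \tag{12}$$

**Theorem 2.** *Under Assumptions 1–3, if $\inf\psi'>0$, the global maximizer of $\mathcal L_n$ satisfies*

$$\hat\rho_n-\rho_n=O_p(r_n^{-1}),\qquad \hat\vartheta_n-\vartheta_0=O_p(n^{-1/2}).$$

*Proof.* Write $g_\vartheta-g_{\vartheta_0}=\Delta^\top k_\vartheta$, where $k_\vartheta$ is the gradient averaged along the segment from $\vartheta_0$ to $\vartheta$. On a ball containing $\Theta$, every $\vartheta$-derivative of $k_\vartheta(x)$ is bounded by a polynomial in $|x|$. Apply Sobolev's inequality on that ball, using (11) for the second sum, to obtain

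$$\sup_\vartheta\Big|\sum_s\psi_sk_\vartheta(x_s)\Big|=O_p(\sqrt n),\qquad \sup_\vartheta\Big|\sum_s\tilde Z_sk_\vartheta(x_s)\Big|=o_p(r_n\sqrt n).$$

The uniform law of large numbers and Assumption 2 give $|\mathbf g_\vartheta-\mathbf g_{\vartheta_0}|^2\ge cn|\Delta|^2$ on $\Theta$, with probability tending to one.

Put $\varrho^2=r_n^2\delta^2+n|\Delta|^2$. The preceding bounds and (11) show that, uniformly in $\theta$,

$$|\delta(Z^0+\tilde Z)+\mathbf g_\vartheta-\mathbf g_{\vartheta_0}|^2=\delta^2|\tilde Z|^2+|\delta Z^0+\mathbf g_\vartheta-\mathbf g_{\vartheta_0}|^2+o_p(1)\varrho^2.$$

Lemmas 4 and 6 give $r_n^2/|\tilde Z|^2=O_p(1)$. Also $|Z^0|^2=O_p(n)$ and $|Z^1|=o_p(r_n)$. Hence $\varrho^2\le O_p(1)|d|^2$ uniformly.

By strong concavity of $\ln f$, the right side of (12) is at most

$$\delta U_\rho+\Delta^\top\sum_s\psi_sk_\vartheta(x_s)-c|d|^2\le O_p(1)\varrho-c|d|^2.$$

It is nonnegative at the maximizer, so $\varrho=O_p(1)$ there. ∎

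### 5.3 Asymptotic Distribution

For $u>-\alpha_1$, define

$$\Lambda(u)=\sum_{i=1}^4\sum_{j=1}^\infty\Big\{\ln\Big(1+\frac u{\alpha_j}\Big)-\frac u{\alpha_j}\big(\zeta_{ij}^2+\sqrt{\Xi-1}\,\zeta_{ij}\zeta_{ij}'\big)-\frac{\Xi u^2}{2\alpha_j^2}\zeta_{ij}^2\Big\}.$$

The series converges almost surely. It is strictly concave and tends to $-\infty$ at both ends of its domain, so it has a unique maximizer $\hat u$.

For fixed $u$, the derivative $\Lambda'(u)$ is conditionally a nondegenerate normal variable given the $\zeta_{ij}$. Hence $\hat u$ has no atoms. It is also bounded below, so it is not normal.

As in Breidt, Davis, Lii and Rosenblatt [2], we use local maximizers when the likelihood need not be concave in the residuals.

**Theorem 3.** *Under Assumptions 1–3, in each case below there is a sequence $\hat\theta_n$ with the stated limit that, with probability tending to one, locally maximizes $\mathcal L_n$. If $\inf\psi'>0$, the global maximizer has that limit.*

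*(a) If $n\eta_n\to\infty$, then $V_n^{1/2}(\hat\theta_n-\theta_n)\Rightarrow N(0,I)$.*

*(b) If $n\eta_n\to\eta<\infty$, then $n(\hat\rho_n-\rho_n)\Rightarrow\hat u$ and $\sqrt n(\hat\vartheta_n-\vartheta_0)\Rightarrow N(0,(\mathcal I\Sigma)^{-1})$. The convergence is joint and the limits are independent.*

*Proof.* On sets where $r_n|\delta|+\sqrt n|\Delta|$ is bounded, we have $|d|=O_p(1)$ and $\max_s|d_s|=o_p(1)$. Since $\psi'$ is Lipschitz, a second-order expansion of (12) has remainder $o_p(1)$. Lemma 5 and the law of large numbers then give, uniformly on such sets,

$$\begin{aligned}\mathcal L_n(\theta)-\mathcal L_n(\theta_n)={}&\mathcal D(\delta)+\delta U_\rho+\Delta^\top U_\vartheta-\tfrac12\mathcal I\delta^2|\tilde Z|^2\\&-\tfrac n2\,\mathbb E\,\psi_s'(\delta Z_s^0+\Delta^\top\dot g_s)^2+o_p(1).\end{aligned} \tag{13}$$

In case (a), $\delta\|M\|\to0$. Therefore

$$\mathcal D(\delta)=-\tfrac12\delta^2(nm_1^2+\operatorname{tr}\tilde M^2)+o(1).$$

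By (2) and Lemmas 4 and 6, the expression (13) equals

$$\delta U_\rho+\Delta^\top U_\vartheta-\tfrac12(\theta-\theta_n)^\top V_n(\theta-\theta_n)+o_p(1).$$

In case (b), put $\delta=u/n$ and $\Delta=v/\sqrt n$. By (8),

$$\mathcal D(u/n)\to4\sum_j\{\ln(1+u/\alpha_j)-u/\alpha_j\}$$

locally uniformly on $u>-\alpha_1$. By Lemma 6, the process (13) converges in law, uniformly on compact sets, to

$$\Lambda(u)+v^\top\mathcal N-\tfrac12\mathcal I\,v^\top\Sigma v,$$

where $\mathcal N\sim N(0,\mathcal I\Sigma)$ is independent of $\Lambda$.

In both cases the limit is strictly concave with a unique interior maximizer. Maximize $\mathcal L_n$ over compact sets that exhaust the local parameter space sufficiently slowly. By the argmax theorem, this gives local maximizers with the stated limits.

If $\inf\psi'>0$, Theorem 2 makes the rescaled global maximizer tight. In case (b) it cannot accumulate at $-\alpha_1$. Indeed, $\mathcal D$ is bounded above by the contribution of the most negative eigenvalue of $M$. That contribution tends to $-\infty$ at the endpoint, while the other terms in (13) remain $O_p(1)$. The argmax theorem therefore applies to the global maximizer as well. ∎

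**Corollary.** *Suppose that $\rho_n\to\rho_0$ and that $n\eta_n$ converges in $[0,\infty]$. The estimator of Theorem 3 satisfies*

$$\sqrt n(\hat\theta_n-\theta_n)\Rightarrow N(0,J(\rho_0)^{-1})$$

*if and only if $n^{1/3}\eta_n\to\infty$. In particular, this limit holds for every fixed true value in $(3-2\sqrt6,1)$ and fails at $3-2\sqrt6$.*

*Proof.* The boundary term of $V_n$ is $o(n)$ exactly when $n^{1/3}\eta_n\to\infty$. Otherwise, along a subsequence, Theorem 3 gives $\sqrt n(\hat\rho_n-\rho_n)$ a strictly smaller, possibly zero, limiting variance. ∎

Since $I-W$ is singular, the interval cannot be enlarged at its upper end either. Thus, under Assumptions 2 and 3, $(3-2\sqrt6,1)$ is the largest interval containing zero to which Theorem 2 of [13] extends.

### 5.4 Lower Bounds

Let $\mathcal S$ be the set of cells at distance at least $d_n$ from the boundary. This is the interior set retained in the edge correction of [13].

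**Theorem 4.** *Under Assumptions 1–3 there are constants $c_0,C_0>0$ such that the following hold for large $n$, even if $\vartheta_0$ is known.*

*(a) Every estimator $\tilde\rho$ satisfies*

$$\max_{\rho\in\{\rho_n,\ \rho_n+2c_0/r_n\}}\mathbb P_\rho\big(|\tilde\rho-\rho|\ge c_0/r_n\big)\ge\tfrac13 .$$

*(b) If $d_n\ge C_0\ln n$ and $\tilde\rho$ depends only on $X$ and $(y_s)_{s\in\mathcal S}$, the same inequality holds with $r_n$ replaced by $\sqrt n$.*

*Proof.* Let $G=\mathbf g_{\vartheta_0}+\varepsilon$. For a matrix $R$ with $\|R\|\le1/2$, let $\mathbb Q_R$ be the law of $(X,(I+R)^{-1}G)$. Boundedness of $\psi'$ and (2) give

$$\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_R)\le\operatorname{tr}R-\ln\det(I+R)+C\,\mathbb E|RG|^2\le C\big(\|R\|_F^2+|R\mathbf 1|^2\big). \tag{14}$$

(a) Multiplying $Y$ by $I-\rho_nW$ identifies the laws at $\rho_n$ and $\rho_n+\delta$ with $\mathbb Q_0$ and $\mathbb Q_{-\delta M}$. By Lemma 4, their divergence is at most $C\delta^2r_n^2$. For $\delta=2c_0/r_n$ and small $c_0$, Pinsker's inequality makes their total variation distance at most $1/4$. Le Cam's two-point bound gives the claim.

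(b) For either value of $\rho$, put $Y^\circ=(I-\rho W^\circ)^{-1}G$. Then

$$Y-Y^\circ=\rho(I-\rho W^\circ)^{-1}(W-W^\circ)(I-\rho W)^{-1}G.$$

Only the boundary rows of $W-W^\circ$ are nonzero, and $\|(I-\rho W)^{-1}\|\le Cn$. The series (9), applied to $I-\rho W^\circ$, shows that its inverse has exponentially decaying entries, uniformly for the values of $\rho$ considered. For large $C_0$, the rows indexed by $\mathcal S$ of the displayed matrix therefore have Frobenius norm at most $n^{-2}$.

Let $Y'$ equal $Y$ on $\mathcal S$ and $Y^\circ$ elsewhere. Then $(I-\rho W^\circ)Y'=(I+R)^{-1}G$ with $\|R\|_F=O(n^{-2})$. By (14), the laws of $(X,Y')$ and $(X,Y^\circ)$ differ by $o(1)$ in total variation.

Since $\|M^\circ\|\le C$, (14) bounds the divergence between the laws of $(X,Y^\circ)$ at $\rho_n$ and at $\rho_n+2c_0/\sqrt n$ by $Cc_0^2$. The two-point bound again applies. ∎

Take $\rho_n=\rho_*$. By part (b), an estimator based on the interior has error of order at least $n^{-1/2}$ at one of two parameter values. At those same values, Theorem 3 gives errors of order $n^{-1}$ and $n^{-5/8}$. Discarding a vanishing fraction of the cells therefore costs a power of $n$.

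## 6 Numerical Values

The constants are $\rho_*\approx-1.89898$, $1/\rho_*\approx-0.52660$, $a\approx1.31754$ and $\chi\approx1.05619$. For the $50\times50$ and $70\times70$ lattices simulated in [13], the leading terms of Theorem 1(a) place the lower end of the admissible interval near $-1.904$ and $-1.902$. For normal errors and a constant mean, the boundary information in $V_n$ is approximately $1.79\,n^{1/2}\eta_n^{-3/2}$. These values are evaluations of the formulas above, not simulation results.
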